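# Counterfactual Policy Mean Embeddings without Joint Overlap

Claude

*Autonomous unpublished manuscript*

## Abstract

When an action consists of $K$ decisions, the overlap between a target policy and the logging policy is typically exponentially small in $K$. Importance-weighted estimators of the counterfactual outcome distribution then need exponentially many samples. We show that kernel mean embeddings avoid this cost when each outcome component responds to its own decision, even if the components are arbitrarily dependent. Suppose that the target policy raises the probability of any single decision by a factor of at most $W$. For every nonnegative product kernel, including the Gaussian kernel at any bandwidth, the counterfactual mean of any unit-norm RKHS function can be estimated with mean squared error $n^{-\min\{1,1/(W-1)\}}$, whatever the value of $K$. This rate is minimax up to logarithms. For $W\le2$, a sequential estimator is unbiased and satisfies the on-policy variance bound. We also give a polynomial-time policy test with a dimension-free separation rate, and recover the whole embedding to accuracy $\varepsilon$ from $\varepsilon^{-O(W)}\log K$ units. The results extend to bounded carryover and interference. In the same model, estimating the distribution function of the total reward requires order $W^K$ units.

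## 1 Introduction

Many policies make several decisions for each unit. A recommender fills the slots of a page, and a mobile health system chooses a prompt every day. The responses form a structured outcome, whose components are dependent because they come from the same person. Off-policy evaluation (OPE) of an additive mean reward needs only the marginal law of each response [Li et al., 2018]. Distributional OPE asks for their joint law.

Zenati, Bozkurt and Gretton [2025] represent this law by its counterfactual policy mean embedding (CPME), building on Muandet et al. [2021]. They give a doubly robust estimator, a policy test and a sampler, and Leman et al. [2026] extend the test to learned kernels. These methods weight the whole action. If the logging policy matches a deterministic target with probability $1/W$ in each of $K$ slots, the chance that any of $n$ units receives a nonzero weight is at most $nW^{-K}$. Zenati et al. list the relaxation of positivity as an open direction. Slate estimators avoid the exponential cost by assuming that the mean reward is additive [Swaminathan et al., 2017], or that its distribution function is [Chaudhari et al., 2024]. Neither recovers the dependence among responses.

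The closest mathematical work is on lossy population recovery, where one estimates the probability of a binary string from samples with erased coordinates [Dvir et al., 2012; Moitra and Saks, 2013; De et al., 2017]. Polyanskiy, Suresh and Wu [2017] found its sharp exponent, and its transition at erasure probability $1/2$, using the three-lines theorem. Their argument controls one product of coordinate functions at a time. A unit-norm function in a reproducing kernel Hilbert space (RKHS) can combine exponentially many products, and their bound applied pointwise gives only half the exponent. Kernel methods for incomplete data have also been developed for testing [Zeng et al., 2024] and imputation [Basteri et al., 2026]. To our knowledge, they do not give dimension-free rates for the embedding of the complete vector.

We show that positivity in each slot is enough. Our contributions are the following. i) We prove a dimension-free inequality that bounds the maximum mean discrepancy (MMD) between two laws by the distances between their random marginals. ii) We deduce the minimax rate for linear functionals of the CPME over the RKHS unit ball. iii) For $W\le2$, we construct an unbiased estimator of the mean of $h$ with variance at most $\|h\|^2/n$. This covers every target slate when binary decisions are logged by fair coins, although the joint overlap is $2^{-K}$. iv) We give a policy test with finite-sample level and a separation rate independent of $K$. v) We estimate the whole embedding and sample from it, with logarithmic dependence on $K$.

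Section 2 describes the setting. Section 3 gives the inequality and the minimax rate, and Section 4 the sequential estimator. Section 5 treats testing and sampling, and Section 6 discusses what remains open. Proofs are in the appendix.

## 2 Counterfactual policy mean embeddings for factored actions

### 2.1 Setting

Each unit has a context $X$ and an unobserved variable $U$, and units are i.i.d. An action $a=(a_1,\dots,a_K)$ produces an outcome $Y(a)$ in $\mathcal Y=\prod_j\mathcal Y_j$. All spaces are Polish. We observe $n$ copies of $(X,A,Y)$ with $Y=Y(A)$.

**Assumption 1 (Slotwise outcomes and sequential randomization).** i) $Y_j(a)=\gamma_j(a_j,X,U)$ for unknown measurable maps $\gamma_j$. ii) The logged decision $A_j$ is drawn from a known policy $\pi_{0,j}(\cdot\mid X,A_{<j},Y_{<j})$, independently of $U$ given this history.

An *environment* consists of the law of $(X,U)$ and the maps $\gamma_j$. It is otherwise unrestricted.

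A target policy $\pi$ draws its $j$-th decision from $\pi_j(\cdot\mid x,a_{<j})$. We write $\nu(\pi)$ for the resulting law of the outcome vector.

**Assumption 2 (Slotwise positivity).** For some $W>1$, and for all slots, contexts and histories,
$$\pi_j(\cdot\mid x,a'_{<j})\le W\,\pi_{0,j}(\cdot\mid x,a_{<j},y_{<j}).$$

If every option in every slot has logging probability at least $1/W$, this holds for all target policies. Throughout, $C_W$ denotes a constant depending only on $W$, and
$$\theta=\min\Big\{1,\frac1{W-1}\Big\}.$$

### 2.2 Distributional embeddings

**Assumption 3 (Nonnegative product kernel).** $k(y,y')=\prod_jk_j(y_j,y_j')$, where each $k_j$ is continuous and positive semidefinite, takes values in $[0,1]$, and equals $1$ on the diagonal.

Examples are the Gaussian and $\ell_1$-Laplace kernels with arbitrary bandwidths, and the kernel $\mathbf 1\{y=y'\}$ on discrete sequences. The RKHS is $\mathcal H=\bigotimes_j\mathcal H_j$, with feature map $\phi=\bigotimes_j\phi_j$. The CPME is
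$$\chi(\pi)=\int\phi\,d\nu(\pi),\qquad\text{so that}\qquad\langle h,\chi(\pi)\rangle=\mathbb E_{\nu(\pi)}h(Y).$$
The MMD between two laws is the distance between their embeddings. We write $q_j(y,y')=1-k_j(y_j,y_j')\in[0,1]$. Since $1-\prod_j(1-q_j)\le\sum_jq_j$,
$$\|\phi(y)-\phi(y')\|^2\le\sum_j\|\phi_j(y_j)-\phi_j(y'_j)\|^2=2\sum_jq_j(y,y').\tag{1}$$

### 2.3 Identification

A *mask* is a random set $S\subset\{1,\dots,K\}$ that contains each index independently with probability $1/W$. Put $O_j=\mathbf 1\{j\in S\}$. A *masked outcome* from $\nu$ is $Z=(S,Y^*_S)$, where $Y^*\sim\nu$ is independent of $S$.

**Proposition 1 (Reduction to masked outcomes).** Under Assumptions 1 and 2, each logged unit can be converted into a masked outcome from $\nu(\pi)$, using only $\pi$, $\pi_0$ and external randomness.

The conversion applies the rejection sampling of replay evaluation [Li et al., 2011] to each slot separately. It extends to outcomes that depend on several decisions.

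**Proposition 2 (Carryover and interference).** Suppose instead that $Y_j(a)=\gamma_j(a_{N_j},X,U)$, and that the logging policy uses only outcomes determined by earlier decisions. Assume that the sets $N_j$ are known, have size at most $D$, and each meet at most $\Delta$ of the others. Then Proposition 1 holds with $W$ replaced by $e(\Delta+1)W^D$ in the definition of the mask.

All upper bounds below use only masked outcomes, so they also hold with this replacement.

## 3 A stability inequality and the minimax rate

For a finite signed measure $\sigma$ on $\mathcal Y$, let $\|\sigma\|_1$ be its total variation norm and $\sigma_S$ its marginal on the coordinates in $S$. The marginal $\sigma_\emptyset$ is the total mass.

**Theorem 3 (Stability of the embedding).** Under Assumption 3, for every $K$ and every finite signed measure $\sigma$,
$$\Big\|\int\phi\,d\sigma\Big\|^2\le\|\sigma\|_1^{2(1-\theta)}\big(\mathbb E_S\|\sigma_S\|_1^2\big)^{\theta}.$$

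The square inside the expectation is what gives the sharp rate. For a difference of two laws, $\mathbb E_S\|\sigma_S\|_1^2$ is at most the $\chi^2$-divergence between their masked outcomes. The pointwise population recovery bound involves $\mathbb E_S\|\sigma_S\|_1$, which can be of the order of the square root of that divergence. We obtain the square by applying one common mask to both arguments of the kernel.

**Theorem 4 (Dimension-free estimation).** Suppose Assumptions 1–3 hold. For every $K$, $n$ and $h\in\mathcal H$,
$$\inf_{\hat\psi}\ \sup_{\text{environments}}\ \mathbb E\big(\hat\psi-\langle h,\chi(\pi)\rangle\big)^2\le\|h\|^2\,n^{-\theta}.$$
The infimum can be restricted to averages $\frac1n\sum_ig(Z_i)$ over masked outcomes.

Theorems 3 and 4 also hold for every continuous radial kernel with unit diagonal that is positive semidefinite in all Euclidean dimensions (Appendix B). This includes the Matérn and inverse multiquadric kernels.

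For lower bounds we use the *reference design*. It has binary decisions and no context, and the logging policy plays $1$ independently in each slot with probability $1/W$. The policy $\pi$ always plays $1$, and $\pi'$ always plays $0$.

**Theorem 5 (Matching lower bound).** Let $W>2$, and let the kernel satisfy Assumption 3 with $\inf k_j=0$ for every $j$. Consider the reference design with $n\ge n_0(W)$ and $K\ge4\log^2n$. There are a unit-norm $h\in\mathcal H$ and two environments with the same $\nu(\pi')$ such that:

i) the laws of the $n$ logged units are within $1/10$ in total variation;

ii) in the first environment, $\nu(\pi)=\nu(\pi')$;

iii) in the second, $\langle h,\chi(\pi)-\chi(\pi')\rangle\ge c\,n^{-\theta/2}/\log^3n$, for an absolute constant $c>0$.

Hence the largest minimax risk over unit-norm $h$ lies between $c'n^{-\theta}/\log^6n$ and $n^{-\theta}$. For such kernels, **root-$n$ estimation uniformly in $K$ is possible exactly when $W\le2$.** The exponent in Theorem 5 is that of Polyanskiy et al. [2017], whose theorem is stated for $K$ polynomially large in $n$. We give a direct construction with $O(\log^2n)$ slots.

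Other descriptions of the counterfactual law remain exponentially hard in the same model.

**Proposition 6 (Exponential cost in other metrics).** Consider the reference design with real outcomes, $K\ge2$ and $n\le W^K/20$. There are two environments whose logs are within $1/10$ in total variation, but whose laws of $\sum_jY_j$ under $\pi$ are at Kolmogorov distance $1$. The same holds for total variation distance $1$ and for Wasserstein distance at least $1$.

## 4 A sequential augmented estimator

For $W\le2$, the bound of Theorem 4 is attained without bias. The estimator removes one argument of $h$ at a time. Each step has the form of a doubly robust correction [Dudík et al., 2011; Jiang and Li, 2016], but its imputation is computed from the current function and no outcome model is fitted.

Let $\mathcal G_j=\bigotimes_{i>j}\mathcal H_i$, with $\mathcal G_K=\mathbb R$. For $u\in\mathcal H_j\otimes\mathcal G_j$ and $y\in\mathcal Y_j$, let $u(y)\in\mathcal G_j$ be $u$ with its first argument fixed at $y$. Define
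$$v_j(u)=\arg\min_{v\in\mathcal G_j}\ \sup_{y\in\mathcal Y_j}\big\{\|u(y)\|^2+\|u(y)-v\|^2\big\}.\tag{2}$$

**Lemma 7 (Norm-preserving imputation).** Under Assumption 3, the minimizer in (2) is unique and continuous in $u$. The minimum is at most $\|u\|^2$.

**Algorithm 1 (Sequential score of a masked outcome).**

1. Set $h_0=h$.
2. For $j=1,\dots,K$, compute $v=v_j(h_{j-1})$ and set
$$h_j=v+W O_j\{h_{j-1}(Y_j^*)-v\}.$$
3. Return the real number $g_h(Z)=h_K$.

**Theorem 8 (On-policy variance bound).** Suppose Assumptions 1–3 hold with $W\le2$. Then
$$\mathbb E[g_h(Z)\mid Y^*]=h(Y^*),\qquad\mathbb E[g_h(Z)^2\mid Y^*]\le\|h\|^2.$$
Consequently $\frac1n\sum_ig_h(Z_i)$ is unbiased for $\langle h,\chi(\pi)\rangle$ and has variance at most $\|h\|^2/n$, for every $K$.

If $h$ is a combination of $m$ kernel sections, every $h_j$ lies in the span of $m$ known tensors. Each step is then an $m$-dimensional convex program that involves a single slot.

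## 5 Testing and sampling from the counterfactual outcome distribution

### 5.1 Testing

Take $W>2$ in this subsection, enlarging $W$ if necessary. We first estimate a single kernel value. Let $e_r$ be the $r$-th elementary symmetric polynomial, and let $N_t$ be Poisson with mean $t$. For $V>2$, define
$$\Gamma_V(q;S)=\sum_{r=0}^{|S|}(-V)^r\,\mathbb P(N_t>r)\,e_r\big((q_j)_{j\in S}\big).$$
This is the importance-weighted inclusion–exclusion expansion of $\prod_j(1-q_j)$, truncated at a random order as in Orlitsky et al. [2016]. It takes $O(K^2)$ arithmetic operations to compute.

**Lemma 9 (Truncated product).** For all $q\in[0,1]^K$ and all sets $S$,
$$|\Gamma_V(q;S)|\le B_V:=\frac{e^{t(V-2)/2}}{\sqrt{V(V-2)}}.$$
If $S$ contains each index independently with probability $1/V$, then
$$\Big|\mathbb E\,\Gamma_V(q;S)-\prod_j(1-q_j)\Big|\le e^{-t/2}.$$

With $V=W$ and $t=\theta\log n$, averaging $\Gamma_W(q(y,Y^*);S)$ over units estimates $\chi(\pi)(y)$ with mean squared error at most $C_Wn^{-\theta}$.

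Now let $\pi$ and $\pi'$ both satisfy Assumption 2, and consider $H_0:\nu(\pi)=\nu(\pi')$.

**Algorithm 2 (Slotwise kernel policy test).**

1. Convert $2n$ logged units into independent masked outcomes $Z_1,\dots,Z_n$ from $\nu(\pi)$ and $Z_1',\dots,Z_n'$ from $\nu(\pi')$.
2. Set $t=2\log n/(W^2-1)$ and $\kappa(Z,\tilde Z)=\Gamma_{W^2}\big(q(Y^*,\tilde Y^*);S\cap\tilde S\big)$.
3. For $i\ne l$, set $H_{il}=\kappa(Z_i,Z_l)+\kappa(Z_i',Z_l')-\kappa(Z_i,Z_l')-\kappa(Z_i',Z_l)$.
4. Reject if $T=\sum_{i\ne l}H_{il}\big/\big(2\sum_{i\ne l}H_{il}^2\big)^{1/2}$ exceeds $\alpha^{-1/2}$, with $0/0=0$.

**Theorem 10 (Level and power).** Under Assumptions 1–3, Algorithm 2 has level at most $\alpha$ for all $n\ge2$ and all $K$. Its power is at least $1-\beta$ whenever
$$\|\chi(\pi)-\chi(\pi')\|^2\ge C_W\big(\alpha^{-1/2}+\beta^{-1/2}\big)\,n^{-1/(W^2-1)}.$$

### 5.2 Sampling

Sampling requires an estimate of the whole embedding. We return to general $W>1$.

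**Theorem 11 (Recovery of the embedding and herded samples).** Suppose Assumptions 1–3 hold, and let $0<\varepsilon,\tau<1/2$. There is an estimator with $\|\hat\chi-\chi(\pi)\|\le\varepsilon$ with probability at least $1-\tau$, under either of the following conditions:

i) $n\ge C_W\,\varepsilon^{-10W}\log(2K)\log(1/\tau)$.

ii) For some $d\ge1$ and all $\eta\le1$, each $\phi_j(\mathcal Y_j)$ has an $\eta$-net of at most $(3/\eta)^d$ of its points, and
$$n\ge C_W\,\varepsilon^{-2\max\{W,2\}}\,Kd\log(K/\varepsilon)\log(1/\tau).$$

On this event, let $\tilde y_s$ maximize $\hat\chi(y)-\frac1s\sum_{l<s}k(\tilde y_l,y)$ to within $1/(2s)$, for $s=1,\dots,m$. Then the empirical law of $\tilde y_1,\dots,\tilde y_m$ is within $2\varepsilon+\sqrt{2/m}$ of $\nu(\pi)$ in MMD.

The sampling rule is kernel herding [Chen et al., 2010], as used by Zenati et al. [2025]. Logarithmic growth in $K$ is necessary (Appendix F). For $W>2$, Theorem 5 shows that $\varepsilon^{-2(W-1)}$ units are necessary up to logarithms, so the exponent in ii) is within $2$ of the best possible.

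## 6 Discussion

With slotwise outcomes, the minimax exponent for functionals of the CPME is determined by the overlap in one slot and does not depend on the number of slots. By Proposition 6, this fails for the distribution function of the total reward. The guarantee is additive in MMD, as it is for on-policy data, so the kernel determines which differences between laws are visible.

Several questions remain open. We determine the exact exponent for linear functionals, but not for testing or for estimation in norm. The estimator of Theorem 11, and that of Theorem 4 for general $h$ when $W>2$, are not shown to be computationally efficient. Finally, we assume a known logging policy and a target policy that does not react to intermediate outcomes.

## References

- Basteri, Ciliberto and Rudi (2026). Distributionally faithful imputation via positive semi-definite kernel density estimation. arXiv:2607.07767.
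- Chaudhari, Arbour, Theocharous and Vlassis (2024). Distributional off-policy evaluation for slate recommendations. AAAI.
- Chen, Welling and Smola (2010). Super-samples from kernel herding. UAI.
- De, O'Donnell and Servedio (2017). Sharp bounds for population recovery. arXiv preprint.
- Donoho and Liu (1991). Geometrizing rates of convergence, II. Annals of Statistics.
- Dudík, Langford and Li (2011). Doubly robust policy evaluation and learning. ICML.
- Dvir, Rao, Wigderson and Yehudayoff (2012). Restriction access. ITCS.
- Jiang and Li (2016). Doubly robust off-policy value evaluation for reinforcement learning. ICML.
- Koekoek, Lesky and Swarttouw (2010). *Hypergeometric Orthogonal Polynomials and Their q-Analogues*. Springer.
- Leman, Bozkurt, Tanji, Gretton and Zenati (2026). Doubly robust deep kernel tests for structured outcomes. arXiv:2610.37227.
- Li, Chu, Langford and Wang (2011). Unbiased offline evaluation of contextual-bandit-based news article recommendation algorithms. WSDM.
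- Li, Abbasi-Yadkori, Kveton, Muthukrishnan, Vinay and Wen (2018). Offline evaluation of ranking policies with click models. KDD.
- Liggett, Schonmann and Stacey (1997). Domination by product measures. Annals of Probability.
- Moitra and Saks (2013). A polynomial time algorithm for lossy population recovery. FOCS.
- Muandet, Kanagawa, Saengkyongam and Marukatat (2021). Counterfactual mean embeddings. JMLR.
- Orlitsky, Suresh and Wu (2016). Optimal prediction of the number of unseen species. PNAS.
- Polyanskiy, Suresh and Wu (2017). Sample complexity of population recovery. COLT. arXiv:1702.05574.
- Polyanskiy and Wu (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.
- Schoenberg (1938). Metric spaces and completely monotone functions. Annals of Mathematics.
- Swaminathan, Krishnamurthy, Agarwal, Dudík, Langford, Jose and Zitouni (2017). Off-policy evaluation for slate recommendation. NeurIPS.
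- Yatracos (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. Annals of Statistics.
- Zenati, Bozkurt and Gretton (2025). Doubly-robust estimation of counterfactual policy mean embeddings. NeurIPS. arXiv:2506.02793.
- Zeng, Adams and Bodenham (2024). MMD two-sample testing in the presence of arbitrarily missing data. arXiv:2405.15531.

# Appendix

The proofs are grouped as follows:

- Appendix A: the reductions of Section 2.
- Appendix B: the stability inequality and the upper bound of Section 3.
- Appendix C: the lower bounds of Section 3.
- Appendix D: the sequential estimator of Section 4.
- Appendix E: the test of Section 5.1.
- Appendix F: the estimator and sampler of Section 5.2.

## A Details of the identification

**Proof of Proposition 1.** We construct $(O_j,A_j^*)$ in the order $j=1,\dots,K$. Let $w_j\le W$ be the density of $\pi_j(\cdot\mid X,A^*_{<j})$ with respect to $\pi_{0,j}(\cdot\mid X,A_{<j},Y_{<j})$, evaluated at $A_j$. Draw $O_j\sim\mathrm{Bernoulli}(w_j/W)$. If $O_j=1$, set $A_j^*=A_j$. Otherwise draw $A_j^*$ afresh from $\pi_j(\cdot\mid X,A^*_{<j})$.

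Condition on $X$, $U$ and all variables of the earlier slots. The event $\{O_j=1,A_j^*\in B\}$ has probability $\pi_j(B\mid X,A^*_{<j})/W$. Hence $(O_j,A_j^*)$ has conditional law
$$\mathrm{Bernoulli}(1/W)\otimes\pi_j(\cdot\mid X,A^*_{<j}).$$
Multiplying these conditional laws shows that $S=\{j:O_j=1\}$ is a mask independent of $(X,U,A^*)$, and that $A^*$ follows $\pi$ given $(X,U)$. Thus $Y^*=Y(A^*)$ has law $\nu(\pi)$ and is independent of $S$. Finally, $Y_j^*=Y_j$ for $j\in S$. ∎

**Proof of Proposition 2.** Construct $S$ and $A^*$ as above. Now $Y_j^*=Y_j$ whenever $N_j\subset S$. We thin these events into independent ones, following Liggett et al. [1997].

Let $b_j$ be independent Bernoulli variables with mean $r=1/(\Delta+1)$, and put $G_j=b_j\mathbf 1\{N_j\subset S\}$. Fix a value of $G_{<j}$ that has positive probability. Let $I$ be the set of $i<j$ with $G_i=0$ and $N_i\cap N_j\neq\emptyset$. Let $E$ be the event that prescribes $G_i$ for the other indices $i<j$.

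Each slot of $N_j$ is either forced into $S$ by $E$ or does not appear in the definition of $E$. Therefore
$$\mathbb P(G_j=1\mid G_{<j})\ge\mathbb P\big(N_j\subset S,\ b_j=1,\ b_i=0\ \forall i\in I\mid E\big)\ge W^{-D}r(1-r)^\Delta\ge p,$$
where $p=W^{-D}/\{e(\Delta+1)\}$.

When $G_j=1$, keep $j$ with probability $p/\mathbb P(G_j=1\mid G_{<j})$. Given $G_{<j}$ and the earlier thinning coins, $j$ is kept with probability exactly $p$. The kept set is thus a mask with parameter $p$. It depends only on $S$ and external randomness, so it is independent of $Y^*$. ∎

## B Analysis of the stability inequality and the upper bound

**Proof of Theorem 3.** For $q\in[0,1]$ and complex $w$,
$$\operatorname{Re}w\ge\tfrac12\quad\Longrightarrow\quad|1-q/w|\le1.\tag{3}$$
Indeed $|w-1|\le|w|$, and $1-q/w$ is a convex combination of $1$ and $1-1/w$. Define
$$F(w)=\iint\prod_{j=1}^K\Big(1-\frac{q_j(y,y')}{w}\Big)\,d\sigma(y)\,d\sigma(y').$$
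This is a polynomial in $1/w$, and $F(1)=\|\int\phi\,d\sigma\|^2$. By (3), $|F(w)|\le\|\sigma\|_1^2$ when $\operatorname{Re}w\ge1/2$.

The $O_j$ are independent with mean $1/W$, so
$$\prod_j(1-q_j/w)=\mathbb E_S\prod_{j\in S}(1-Wq_j/w).$$
The product on the right depends only on $(y_S,y_S')$. Hence
$$F(w)=\mathbb E_S\iint\prod_{j\in S}\Big(1-\frac{q_j}{w/W}\Big)\,d\sigma_S\,d\sigma_S.$$
By (3) again, $|F(w)|\le\mathbb E_S\|\sigma_S\|_1^2$ when $\operatorname{Re}w\ge W/2$.

If $W\le2$, take $w=1$. If $W>2$, then $F$ is bounded and analytic on the strip $1/2\le\operatorname{Re}w\le W/2$, and $1=(1-\theta)\frac12+\theta\frac W2$. Hadamard's three-lines theorem gives the claim. ∎

**Proof of Theorem 4.** We use the duality between moduli of continuity and linear estimators [Donoho and Liu, 1991; Polyanskiy and Wu, 2019], in a form that we prove directly. Let $\|h\|=1$. For a function $g$ of masked outcomes, put
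$$L(g,y)=\big\{h(y)-\mathbb E_Sg(S,y_S)\big\}^2+\frac1n\mathbb E_S\,g(S,y_S)^2.$$
By Jensen's inequality, $\frac1n\sum_ig(Z_i)$ has mean squared error at most $\sup_yL(g,y)$.

*Step 1: finite outcome spaces.* The function $L$ is convex in $g$, so the minimax theorem gives
$$\inf_g\max_yL(g,y)=\max_\nu\inf_g\int L(g,y)\,d\nu(y).$$
The infimum on the left is attained, because every mask has positive probability and the objective is therefore coercive.

Fix $\nu$. Let $g$ minimize the quadratic on the right, with value $v$. Put $r(y)=h(y)-\mathbb E_Sg(S,y_S)$ and $\sigma=r\nu$. Differentiating in $g(S,y_S)$ gives
$$\sigma_S(y_S)=\frac1n\,g(S,y_S)\,\nu_S(y_S).$$
Write $\|g\|_\nu^2=\mathbb E_S\int g(S,y_S)^2d\nu$. The last identity has two consequences:
$$\int h\,d\sigma=\int r^2d\nu+\frac{\|g\|_\nu^2}n=v,\qquad\mathbb E_S\|\sigma_S\|_1^2\le\frac{\|g\|_\nu^2}{n^2}\le\frac vn.$$
Also $\|\sigma\|_1^2\le\int r^2d\nu\le v$. Theorem 3 now yields
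$$v^2\le\Big\|\int\phi\,d\sigma\Big\|^2\le v^{1-\theta}(v/n)^\theta.$$
Thus $v\le n^{-\theta}$, and some $g$ satisfies $L(g,y)\le n^{-\theta}$ for all $y$.

*Step 2: countable outcome spaces.* Apply Step 1 on finite product sets that increase to $\mathcal Y$. The resulting values $g(S,y_S)^2$ are bounded by $n^{1-\theta}/\mathbb P(S)$, so a diagonal subsequence converges pointwise. Each $L(g,y)$ involves finitely many values of $g$, and the bound passes to the limit.

*Step 3: general outcome spaces.* Fix $\eta>0$. By separability, each $\mathcal Y_j$ can be mapped measurably into a countable subset while moving $\phi_j$ by at most $\eta/\sqrt K$. By (1), this changes $h(y)$ by at most $\eta$. Applying Step 2 to the rounded masked outcomes gives root mean squared error at most $n^{-\theta/2}+\eta$. Let $\eta\to0$. ∎

**Radial kernels.** By Schoenberg [1938], the radial kernels described in Section 3 have the form $\int e^{-s\|y-y'\|^2}\lambda(ds)$ for a probability measure $\lambda$. Integrating Theorem 3 over $s$ proves it for these kernels. Steps 1 and 2 are unchanged, and Step 3 uses a sufficiently fine grid in each slot.

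## C Analysis of the lower bounds

**Proof of Theorem 5.** Additional slots can be given constant outcomes, so take $K=\lceil4\log^2n\rceil$. We first construct two laws on $\{0,1\}^K$.

*Step 1: a polynomial identity.* Let $p$ be uniform on $[0,1]$. Given $p$, let $Y_1,\dots,Y_K$ be independent $\mathrm{Bernoulli}(p)$ variables, and call their joint law $\nu_0$. The sum $M_s$ of any $s$ coordinates is uniform on $\{0,\dots,s\}$. For $r\le s$, consider the shifted Legendre and Hahn polynomials
$$P_r(p)=\sum_{i=0}^r(-1)^i\binom ri\binom{r+i}ip^i,\qquad Q_r^s(x)=\sum_{i=0}^r(-1)^i\binom ri\binom{r+i}i\frac{\binom xi}{\binom si}.$$
We use their classical orthogonality relations [Koekoek et al., 2010, §9.5 and §9.8.3]:
$$\mathbb E[P_r(p)P_{r'}(p)]=\frac{\delta_{rr'}}{2r+1},\qquad\mathbb E[Q_r^s(M_s)Q^s_{r'}(M_s)]=\frac{\delta_{rr'}}{(2r+1)c_s},\qquad c_s=\prod_{i=1}^r\frac{s+1-i}{s+1+i}.$$
The definitions give $\mathbb E[Q_r^s(M_s)\mid p]=P_r(p)$.

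Fix $1\le r\le K$, and put $\psi_S=\mathbb E[P_r(p)\mid Y_S]$ and $s=|S|$. Then $\psi_S$ is a function of $M_s$. Expanding it in $Q_0^s,\dots,Q_s^s$ gives $\psi_S=c_sQ_r^s(M_s)$ if $s\ge r$. If $s<r$, both $\psi_S$ and $c_s$ vanish. In either case $\mathbb E\psi_S^2=c_s/(2r+1)$.

*Step 2: the alternative.* Let $\psi=\psi_{\{1,\dots,K\}}$ and $a=\{(K+1)\mathbb E\psi^2\}^{-1/2}$. Each value of $M_K$ has probability $1/(K+1)$, so $|a\psi|\le1$. Since $\mathbb E\psi=0$, the measure $\nu_1=(1+a\psi)\nu_0$ is a probability measure.

By the tower property, the likelihood ratio of a masked outcome is $1+a\psi_S$. The $\chi^2$-divergence $\mathsf D$ between the masked outcomes and the gap $\delta$ at the zero string are therefore
$$\mathsf D=\frac{\mathbb E\,c_{|S|}}{(K+1)c_K},\qquad\delta=\nu_1(0)-\nu_0(0)=\frac{\sqrt{(2r+1)c_K}}{(K+1)^{3/2}}.\tag{4}$$

*Step 3: estimates.* Put $R=r(r+1)$ and $\ell=R/(K+1)$. Choose the least $r$ for which $\ell\ge\theta\log n$. For large $n$ we have $r\le K/2$, $1\le\ell\le\theta\log n+1$ and $\ell^2\le K$.

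We have $\log\frac{1+x}{1-x}\ge2x$ on $[0,1)$, and $\log\frac{1+x}{1-x}\le2x+x^3$ on $[0,1/2]$. Hence
$$c_s\le e^{-R/(s+1)},\qquad c_K\ge\exp\Big(-\ell-\frac{\ell^2}{4(K+1)}\Big)\ge e^{-\ell-1/4}.$$
Let $m=\mathbb E|S|+1=(K+W)/W$. The inequality $1/x\ge1/m-(x-m)/m^2$ and Hoeffding's lemma give
$$\mathbb E\,c_{|S|}\le\exp\Big(-\frac Rm+\frac{KR^2}{8m^4}\Big)\le\exp\big(-W\ell+W^2+W^4/8\big).$$
Since $(W-1)\ell\ge\log n$, equation (4) gives $n\mathsf D\le C_W/(K+1)\to0$. It also gives $\delta\ge2c\,n^{-\theta/2}/\log^3n$ for an absolute $c>0$.

*Step 4: the environments.* In each slot, identify $0$ and $1$ with two points of $\mathcal Y_j$ whose kernel value is at most $\delta/2$. The unit-norm function $h=k(0,\cdot)$ is then within $\delta/2$ of the indicator of the zero string. As $\|\nu_1-\nu_0\|_1\le1$, we get $\int h\,d(\nu_1-\nu_0)\ge\delta/2$.

In environment $b\in\{0,1\}$, let the vector of responses to decision $1$ have law $\nu_b$. Let the vector of responses to decision $0$ be independent of it, with law $\nu_0$. This gives ii) and iii). A logged unit is obtained from a masked outcome from $\nu_b$ by a randomization that does not depend on $b$. By Pinsker's inequality, the logs are within $\sqrt{n\mathsf D/2}$ in total variation, which proves i). ∎

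**Proof of Proposition 6.** Let decision $0$ always produce outcome $0$. For the responses to decision $1$, first take the uniform laws on binary strings of even and of odd weight. All proper marginals agree, so the logs are within $nW^{-K}$ in total variation. The total reward is even under one law and odd under the other. This proves the total variation and Wasserstein claims.

For the Kolmogorov claim, take $Y_j=\xi_j-\xi_{j+1}+b/K$, with independent standard normal $\xi_1,\dots,\xi_K$ and $\xi_{K+1}=\xi_1$. The total reward equals $b$, so its laws for $b=0$ and $b>0$ are at Kolmogorov distance $1$. Every proper marginal is a nondegenerate Gaussian. For small enough $b>0$, the logs are therefore within $2nW^{-K}\le1/10$ in total variation. ∎

## D Analysis of the sequential estimator

**Proof of Lemma 7.** Let $s\in\mathcal H_j$, and let $P$ be a finitely supported law on $\mathcal Y_j$. We first show that
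$$2\,\mathbb E_Ps^2-(\mathbb E_Ps)^2\le\|s\|^2.\tag{5}$$
Let $y_+$ and $y_-$ maximize and minimize $s$ on the support. Put $a=\max\{s(y_+),0\}$, $b=\max\{-s(y_-),0\}$ and $m=\mathbb E_Ps$. From $(a-s)(s+b)\ge0$ we get $\mathbb E_Ps^2\le(a-b)m+ab$. The left side of (5) is thus at most
$$2ab+2(a-b)m-m^2\le2ab+(a-b)^2=a^2+b^2.$$
Because $k_j(y_+,y_-)\ge0$,
$$a^2+b^2=\langle s,\,a\phi_j(y_+)-b\phi_j(y_-)\rangle\le\|s\|\sqrt{a^2+b^2}.$$
This proves (5).

Expand $u$ along an orthonormal basis of $\mathcal G_j$ and sum (5) over the components. We obtain
$$\min_v\mathbb E_P\big\{\|u(y)\|^2+\|u(y)-v\|^2\big\}=2\,\mathbb E_P\|u(y)\|^2-\|\mathbb E_Pu(y)\|^2\le\|u\|^2.$$
By the finite-dimensional minimax theorem, any finite number of the balls
$$\big\{v:\|v-u(y)\|^2\le\|u\|^2-\|u(y)\|^2\big\},\qquad y\in\mathcal Y_j,$$
have a common point. As in the proof of Kirszbraun's theorem, weak compactness then gives a point common to all of them. The minimum in (2) is therefore at most $\|u\|^2$.

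The objective is strongly convex in $v$ and uniformly continuous in $(u,v)$ on bounded sets. Its minimizer has norm at most $2\|u\|$. Uniqueness and continuity follow. ∎

**Proof of Theorem 8.** Condition on $Y^*$ and $O_{<j}$, and write $u=h_{j-1}$, $v=v_j(u)$ and $y=Y_j^*$. The variable $WO_j$ has mean $1$ and variance $W-1\le1$. By Lemma 7,
$$\mathbb E\,h_j=u(y),\qquad\mathbb E\|h_j\|^2=\|u(y)\|^2+(W-1)\|u(y)-v\|^2\le\|u\|^2.$$
Given $Y^*$, the sequence $h_j(Y^*_{j+1},\dots,Y^*_K)$ is thus a martingale from $h(Y^*)$ to $h_K$. Likewise, $\|h_j\|^2$ is a supermartingale from $\|h\|^2$ to $h_K^2$. ∎

## E Analysis of the test

**Proof of Lemma 9.** Let $G(w)=e^{t(w-1)}/\{w(w-1)\}$. On the line $\operatorname{Re}w=V/2>1$, expand $w^{-r-1}/(w-1)=\sum_{i>r}w^{-i-1}$. Termwise Laplace inversion gives
$$\frac1{2\pi\mathrm i}\int_{\operatorname{Re}w=V/2}w^{-r}G(w)\,dw=e^{-t}\sum_{i>r}\frac{t^i}{i!}=\mathbb P(N_t>r).$$
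Hence
$$\Gamma_V(q;S)=\frac1{2\pi\mathrm i}\int_{\operatorname{Re}w=V/2}\prod_{j\in S}\Big(1-\frac{Vq_j}w\Big)G(w)\,dw.$$
By (3), the product has modulus at most $1$. By Cauchy–Schwarz, the integral of $|w(w-1)|^{-1}$ along the line is at most $2\pi/\sqrt{V(V-2)}$. This proves the first claim.

Taking the expectation over $S$ replaces the product by $\prod_j(1-q_j/w)$, which has modulus at most $1$ on $\operatorname{Re}w\ge1/2$. Move the contour to $\operatorname{Re}w=1/2$. The residue at $w=1$ is $\prod_j(1-q_j)$. The remaining integral has modulus at most
$$\frac{e^{-t/2}}{2\pi}\int_{\mathbb R}\frac{ds}{1/4+s^2}=e^{-t/2}.\qquad∎$$

**Proof of Theorem 10.** *Level.* Under $H_0$, swapping $Z_i$ and $Z_i'$ for any set of indices preserves the joint law. A swap replaces $H_{il}$ by $\xi_i\xi_lH_{il}$, where $\xi_i=-1$ for the swapped indices and $\xi_i=1$ otherwise. Averaging over uniform signs gives $\mathbb ET^2\le1$. Markov's inequality gives the level.

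*Power.* Put $\eta=e^{-t/2}=n^{-1/(W^2-1)}$, $M=\|\chi(\pi)-\chi(\pi')\|^2$ and
$$\hat M=\frac1{n(n-1)}\sum_{i\ne l}H_{il}.$$
The intersection of two independent masks contains each index with probability $W^{-2}$. Lemma 9 therefore gives $|\mathbb E\hat M-M|\le4\eta$ and $|H_{il}|\le4B_{W^2}$.

Averaging over the second mask alone multiplies $e_r$ by $W^{-r}$, so
$$\mathbb E_{\tilde S}\,\Gamma_{W^2}(q;S\cap\tilde S)=\Gamma_W(q;S).$$
It follows that $|\mathbb E[H_{il}\mid Z_i,Z_i']|\le4B_W$. The variance formula for U-statistics now gives
$$\operatorname{Var}\hat M\le\frac{64B_W^2}n+\frac{64B_{W^2}^2}{n^2}.$$
Our choice of $t$ gives $B_{W^2}/n\le\eta$ and $B_W/\sqrt n\le C_W\,\eta\,n^{1/(W+1)-1/2}\le C_W\eta$. Thus $|\hat M-M|\le C_W\beta^{-1/2}\eta$ with probability at least $1-\beta$.

The denominator of $T$, divided by $n(n-1)$, is at most $8B_{W^2}/n\le8\eta$. The test therefore rejects whenever $\hat M>8\alpha^{-1/2}\eta$. Under the stated separation, this holds with probability at least $1-\beta$. ∎

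## F Analysis of the embedding estimator and the sampler

Write $\chi=\chi(\pi)$ and $\nu=\nu(\pi)$. We build a finite list that contains a good approximation of $\chi$, and then select from it by the minimum-distance rule of Yatracos [1985].

**Lemma 12 (Selection).** Let $u_1,\dots,u_J\in\mathcal H$ be distinct, with $\min_a\|u_a-\chi\|\le\varepsilon$. From $C_W\lceil\varepsilon^{-2/\theta}\rceil\log(2J/\tau)$ fresh masked outcomes, one can select an element within $5\varepsilon$ of $\chi$ with probability at least $1-\tau$.

*Proof.* Let $h_{bc}=(u_b-u_c)/\|u_b-u_c\|$. By Theorem 4, a block of $\lceil(8/\varepsilon^2)^{1/\theta}\rceil$ observations estimates $\langle h_{bc},\chi\rangle$ with mean squared error at most $\varepsilon^2/4$. Take the median $\hat\psi_{bc}$ over $\lceil8\log(J^2/\tau)\rceil$ blocks. By the inequalities of Chebyshev and Hoeffding, all the medians are accurate to $\varepsilon$ with probability at least $1-\tau$.

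Choose $\hat a$ to minimize $\max_{b\ne c}|\langle h_{bc},u_a\rangle-\hat\psi_{bc}|$. This criterion is at most $2\varepsilon$ at the best element $a^*$, and hence also at $\hat a$. The pair $(\hat a,a^*)$ then gives $\|u_{\hat a}-u_{a^*}\|\le4\varepsilon$. ∎

**Proof of Theorem 11.** It suffices to reach a constant multiple of $\varepsilon$ and then rescale.

*Case ii).* The average of $m=\lceil4/\varepsilon^2\rceil$ independent features from $\nu$ has mean squared distance at most $\varepsilon^2/4$ from $\chi$. So some average of $m$ features is within $\varepsilon/2$ of $\chi$. Round every slot to a net of radius $\varepsilon/(2\sqrt K)$. By (1), the average moves by at most $\varepsilon/2$. The list of all rounded averages has $\log J\le mKd\log(6\sqrt K/\varepsilon)$, and Lemma 12 applies.

*Case i).* Here the list is built from the data. Put
$$\rho(y,z)=\sum_jq_j(y,z),\qquad L=\log(2/\varepsilon^2),\qquad r=\lceil W\log(2K)\rceil.$$

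*Step 1: completions.* Draw a pool of $\lceil8\log(1/\varepsilon)\rceil$ blocks, each containing $\lceil8r/\varepsilon^2\rceil$ masked outcomes. Any $r$ members of one block define a *completion* $z\in\mathcal Y$. Its $j$-th coordinate is copied from the first of these members that reveals slot $j$, and is a fixed default if none does. The set $\mathcal Z$ of all completions satisfies
$$|\mathcal Z|\le\lceil8\log(1/\varepsilon)\rceil\,(9e/\varepsilon^2)^r.$$
Let $B=\{y:\rho(y,z)>2L+2\text{ for all }z\in\mathcal Z\}$.

*Step 2: the set $B$ contributes little to $\chi$.* Fix $y$ with $\chi(y)\ge\varepsilon^2$. Call $y'$ a neighbor of $y$ if $k(y,y')\ge\varepsilon^2/2$. Neighbors have $\nu$-probability at least $\varepsilon^2/2$, and they satisfy $\rho(y,y')\le-\log k(y,y')\le L$.

In each block, the number of units whose full outcome is a neighbor is binomial with mean at least $4r$. By Chebyshev's inequality, it is at least $r$ with probability at least $1/2$. On that event, let $z$ be the completion formed by the first $r$ neighbors.

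The choice of these units does not depend on the masks. The probability that $z_j$ comes from the $i$-th of them is the same for every $j$. Therefore
$$\mathbb E\,\rho(y,z)\le L+K(1-1/W)^r\le L+1.$$
By Markov's inequality, each block supplies a completion with $\rho(y,z)\le2L+2$ with probability at least $1/4$. Hence $\mathbb P(y\in B)\le(3/4)^{8\log(1/\varepsilon)}\le\varepsilon^2$.

Using $0\le k\le1$, and splitting according to whether $\chi(y)\ge\varepsilon^2$, we obtain
$$\mathbb E\Big\|\int_B\phi\,d\nu\Big\|^2\le\mathbb E\int_B\chi(y)\,d\nu(y)\le2\varepsilon^2.\tag{6}$$

*Step 3: the list.* For a fresh masked outcome $Z$ and a completion $z$, define the observable vector
$$\Phi(Z;z)=\bigotimes_j\big[\phi_j(z_j)+WO_j\{\phi_j(Y_j^*)-\phi_j(z_j)\}\big].$$
Given $Y^*$ and the pool, its mean is $\phi(Y^*)$ and its mean squared norm is $\prod_j\{1+2(W-1)q_j(Y^*,z)\}$.

For $y\notin B$, let $z(y)$ be the first completion with $\rho(y,z)\le2L+2$. With $z=z(Y^*)$, the mean squared norm is at most $\Lambda=(2e/\varepsilon^2)^{4(W-1)}$. Take $N=\lceil\Lambda/\varepsilon^2\rceil$ fresh units, with full outcomes $Y^{*1},\dots,Y^{*N}$, and put
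$$u^*=\frac1N\sum_{i=1}^N\mathbf 1\{Y^{*i}\notin B\}\,\Phi\big(Z_i;z(Y^{*i})\big).$$
Given the pool, its mean is $\chi-\int_B\phi\,d\nu$. By (6), $\mathbb E\|u^*-\chi\|^2\le3\varepsilon^2$. So $\|u^*-\chi\|\le3\varepsilon$ with probability at least $2/3$.

The vector $u^*$ depends on unobserved coordinates. It nevertheless belongs to the observable list of all averages $\frac1N\sum_i\Phi_i$ with $\Phi_i\in\{0\}\cup\{\Phi(Z_i;z):z\in\mathcal Z\}$. This list has
$$\log J\le N\log(1+|\mathcal Z|)\le C_W\,\varepsilon^{-8W+6}\log(1/\varepsilon)\log(2K).$$
Take the union of $\lceil\log(2/\tau)\rceil$ independent lists. It contains an element within $3\varepsilon$ of $\chi$ with probability at least $1-\tau/2$. Now apply Lemma 12 with failure probability $\tau/2$. Since $2/\theta\le2W$, the total number of units is within the bound in i).

*Herding.* Let $R_s=\sum_{l\le s}\{\phi(\tilde y_l)-\hat\chi\}$. Because $k(y,y)=1$, the rule chooses $\tilde y_s$ to minimize $\|R_s\|^2$ to within $1$. Comparing with a draw from $\nu$ gives
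$$\|R_s\|^2\le\|R_{s-1}+\chi-\hat\chi\|^2+2\le(\|R_{s-1}\|+\varepsilon)^2+2.$$
By induction, $\|R_s\|\le s\varepsilon+\sqrt{2s}$. The MMD is at most $\|R_m\|/m+\varepsilon\le2\varepsilon+\sqrt{2/m}$. ∎

**Necessity of $\log K$.** In the reference design, choose two points in each slot with kernel value at most $1/2$. Let the responses to decision $0$ be constant. Let the responses to decision $1$ be one vertex of the resulting cube, the same for all units, drawn from a uniform prior. Distinct vertices have embeddings at distance at least $1$.

The number of slots in which no logged unit plays $1$ is binomial with mean $K(1-1/W)^n$, and the posterior is uniform on those coordinates. If this mean tends to infinity, the probability of estimating $\chi(\pi)$ with error below $1/2$ tends to zero. Hence $n$ must be at least of order $\log K$. ∎
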